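\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,cite}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\loc}[1]{\|#1\|_{\mathrm{loc}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\He}{He}

\begin{document}

\title{The spectral gap of phase retrieval with incoherent phase diversities at a typical signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The spectral gap of phase-diversity phase retrieval}
\institute{}
\maketitle

\begin{abstract}
The local speed of projection algorithms for phase retrieval is governed by a spectral gap. We determine this gap asymptotically for a fixed number $m$ of images taken without oversampling, for all but a vanishing proportion of the signals in $\C^n$, and for arbitrary deterministic phase diversities of mutual coherence at most $n^{-1/2}(\log n)^{O(1)}$. The gap is an explicit function of a single number computed from the optical transfer functions of the differences of the diversities. It has a phase transition, beyond which it equals $1/2-\sqrt{m-1}/m$, and explicit defocus diversities attain this value. In the same setting, two images give a vanishing gap, while two images and the amplitude constraint give $1/2-\sqrt2/3$. We deduce the best relaxation parameter and the best local rate for the convex combination of the alternating projection and Douglas--Rachford operators.
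\end{abstract}

\section{Introduction}\label{s:intro}

\emph{Phase-diversity phase retrieval} asks for a complex field in the pupil of an optical system, given several intensity images. Before each image is recorded, a known phase called a \emph{diversity} is added to the field. The usual diversity is a defocus. The technique goes back to electron microscopy \cite{Mis73} and adaptive optics \cite{Gon82}, and the selection of the diversities is its basic design problem \cite{DeaBow03}.

The standard solvers are projection methods. They include alternating projection (AP), the Douglas--Rachford algorithm (DR), and relaxations of the latter such as RAAR \cite{Luk05} and DRAP \cite{Tha18}. Their local behaviour depends on the second singular value $\sigma_2\le1$ of a matrix built from the diversities and the unknown signal. Chen and Fannjiang \cite{CheFan18} introduced this approach and proved local linear convergence of DR when $\sigma_2<1$. Corresponding results for AP and RAAR are in \cite{CheFanLiu18,LiZho17}. Thao, Soloviev and Verhaegen \cite{TSV} studied DRAP, which in this setting is the convex combination of AP and DR with a weight $\lambda$. They traced their convergence criteria back to the diversities and left two questions. The first is how to choose the diversities, in particular a pair of them, so that the required regularity holds \cite[Section 4.2]{TSV}. The second is how the speed depends on $\lambda$ \cite[Section 4.1]{TSV}. Quantitative answers to both require the size of the \emph{spectral gap} $1-\sigma_2^2$.

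For oversampled images with random masks the gap is almost surely positive \cite{CheFan18}, but that argument gives no lower bound. Quantitative guarantees for coded diffraction patterns, from \cite{CanLiSol15} to the recent \cite{HuaLi26}, use a number of random masks that grows with the dimension. Sharp asymptotic results have been obtained after replacing the optical system by a Haar distributed matrix \cite{DBMM20}. Elser \cite{Els03} had earlier tuned a projection algorithm on a random model of the tangent spaces. Dudeja and Bakhshizadeh \cite{DudBak22} proved that, for Gaussian signals, a fixed number of linearized message passing steps behave in the same way for randomly subsampled Hadamard and Haar matrices. Results of this type, like the asymptotic freeness theorems of \cite{AndFar14}, do not control extreme eigenvalues. We are not aware of an earlier determination of the gap for a fixed number of deterministic diversities.

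The main contribution of this paper is a formula for the gap (Theorems \ref{t:main} and \ref{t:div}). Let $\phi_1,\dots,\phi_m$ be diversities on a periodic grid $G$ of $n$ pixels. For each shift $\tau\in G$ define an $m\times m$ matrix by
\begin{equation}\label{Gamma}
\Gamma(\tau)_{dd'}:=\frac1n\sum_{k\in G}
\exp\Big(\jj\big[(\phi_d-\phi_{d'})(k+\tau)-(\phi_d-\phi_{d'})(k)\big]\Big).
\end{equation}
Its entries are the periodic optical transfer functions of the differences of the diversities. Put
\begin{equation}\label{omega}
\omega:=\max_{\tau\ne0}\|\Gamma(\tau)\|-1,\qquad
\zeta_*:=\max\{\omega,\sqrt{m-1}\}.
\end{equation}
Suppose that $m\ge 2$ is fixed and that the diversities satisfy the incoherence condition \eqref{incoh} below. We prove that, for all but a vanishing proportion of the unit vectors of $\C^n$,
\begin{equation}\label{formula}
1-\sigma_2^2=\frac{(\zeta_*-1)(m-1-\zeta_*)}{2m\zeta_*}+o(1)\qquad(n\to\infty).
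\end{equation}
Thus lowering $\omega$ improves the gap until $\omega$ reaches $\sqrt{m-1}$, and has no effect after that. A known pupil amplitude acts as one more image and leaves $\omega$ unchanged. For defocus we evaluate $\omega$ in closed form. This gives explicit defocus stacks whose gap is asymptotically the same as that of independent random masks. The best weight $\lambda$ and the best rate of DRAP follow from \eqref{formula} by a standard linearization.

The restrictions are as follows. We use the model of \cite{TSV} with a full aperture and no oversampling. The signal is uniformly distributed on the sphere, which is the model of fully developed speckle. We make no claim about a prescribed signal or about signals of constant amplitude. For defocus, incoherence requires a strength that grows with the grid. All statements about algorithms are local and concern exact data.

The proof expresses $\sigma_2$ through a sum of $m$ reflections, which behaves like the adjacency operator of an $m$-regular graph. The saturated gap corresponds to the Ramanujan value $2\sqrt{m-1}$ of \cite{Kes59,Fri08}. The transition is analogous to those of spiked matrices \cite{BBP05} and of nonbacktracking spectra \cite{BLM18}. These theorems do not apply here, because the bases are deterministic and all the reflections are discontinuous functions of the same random vector. We estimate short products of reflections by a Hermite expansion, a device used for a related purpose in \cite{DudBak22}. Short products cannot exclude a single stray eigenvalue. For that we integrate by parts along the rotation of the phase of one pixel of one image. This step is in the spirit of the Schwinger--Dyson arguments of \cite{HaaTho05,Has07}.

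Section \ref{s:problem} sets up the problem, and Section \ref{s:alg} relates the gap to the rate of DRAP. Section \ref{s:analysis} proves \eqref{formula} for general incoherent orthonormal bases. Section \ref{s:choice} applies it to the choice of diversities.

\textbf{Mathematical notation.} We write $\jj=\sqrt{-1}$ and regard $\C^n$ as a real Hilbert space with $\ip{h}{h'}=\Re(h^*h')$. Orthogonality, traces and eigenvalues of operators on $\C^n$ refer to this real structure. The operator $h\otimes h'$ sends $z$ to $\ip{h'}{z}h$. The projector on a set $\Omega$ is $P_\Omega$. We put $\sinc t=\sin(\pi t)/(\pi t)$ and $\sinc 0=1$.

\section{Problem formulation}\label{s:problem}

\subsection{Phase retrieval}

Let $G$ be a finite abelian group of order $n\ge2$, for example the grid $\Z_p^2$. Let $F$ be its unitary Fourier matrix and $D_d=\diag(e^{\jj\phi_d})$. The task is to recover $\hat x\in\C^n$ from $r=|M\hat x|^2$, where
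\begin{equation}\label{M}
M=\frac1{\sqrt m}\begin{pmatrix}U_1\\ \vdots\\ U_m\end{pmatrix}\in\C^{N\times n},
\qquad N=mn,
\end{equation}
and $U_d=FD_d$. We allow arbitrary unitary matrices $U_d$ in \eqref{M}. This includes the \emph{amplitude constraint}: following \cite[Proposition 2]{TSV}, knowledge of $|\hat x|$ is modelled by appending the identity matrix as a further block.

Let $I_1,\dots,I_m$ be the sets of row indices of the blocks, and write $d(a)=d$ for $a\in I_d$. Denote the rows of $\sqrt m\,M$ by $u_a^*$. Each family $(u_a)_{a\in I_d}$ is a complex orthonormal basis.

\subsection{Feasibility model and spectral gap}

The vector $\hat y=M\hat x$ belongs to both of the sets
\[
A:=M(\C^n),\qquad B:=\{y\in\C^N\mid |y|^2=r\}.
\]
We assume that $\hat y$ has no zero entry, which is true for almost every $\hat x$. With $Y=\diag(\hat y/|\hat y|)$, the tangent space of $B$ at $\hat y$ is $V=\jj Y\R^N$. As in \cite{CheFan18,TSV}, put
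\begin{equation}\label{sigma2}
\sigma_2:=\max\{\|\Im(Y^*Mh)\| \mid \|h\|=1,\ h\perp\jj\hat x\}=:\cos\theta,
\end{equation}
with $\theta\in[0,\pi/2]$. This is the smallest angle between $A$ and $V$ after their common direction $\jj\hat y$ has been removed.

\begin{remark}[transversality never holds]\label{r:trans}
The regularity proposed in \cite[Section 4.2]{TSV} is transversality, which here means $A^\perp\cap V^\perp=\{0\}$, or a weaker substitute. A substitute is always needed. Indeed, if $\hat y_1,\hat y_2$ are the first two blocks of $\hat y$, then $(\hat y_1,-\hat y_2,0,\dots,0)$ lies in $V^\perp=Y\R^N$ and is annihilated by $M^*$. Proposition \ref{p:rate} shows that $\theta>0$ is sufficient. The number $\sin\theta$ is the sharp constant in the local error bound
\[
\dist(\hat y+h,B)\ge(\sin\theta-o(1))\|h\|\qquad(h\in A,\ h\perp\jj\hat y,\ h\to0).
\]
\end{remark}

\subsection{Coherence and transfer matrix}

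Put $\rho_{ab}=u_a^*u_b$. The \emph{coherence} of the bases is
\[
\mu:=\max\{|\rho_{ab}|\mid d(a)\ne d(b)\}\ge n^{-1/2}.
\]
We fix a constant $K_0>0$ and call the bases, or the diversities, \emph{incoherent} if
\begin{equation}\label{incoh}
n\mu^2\le(\log n)^{K_0}.
\end{equation}
The \emph{transfer matrix} $W\in\R^{N\times N}$ has entries $W_{ab}=|\rho_{ab}|^2$ for $a\ne b$ and zero diagonal. It is symmetric and nonnegative, with row sums $m-1$. The matrix $I+W$ is positive semidefinite, being the Gram matrix of the matrices $u_au_a^*$. Let $\omega$ be the largest eigenvalue of $W$ on the orthogonal complement of the constant vector. All eigenvalues on that complement lie in $[-1,\omega]$, and $\omega\le m-1$.

\begin{lemma}[transfer matrix of diversities]\label{l:W}
If $U_d=FD_d$, then $\omega$ is given by \eqref{omega}. Appending the identity block changes neither $\mu$ nor $\omega$.
\end{lemma}

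\begin{proof}
Index the rows of each block by the characters $\chi$ of $G$. The entry of $I+W$ at $((d,\chi),(d',\chi'))$ is
\[
\Big|\frac1n\sum_ke^{\jj(\phi_d-\phi_{d'})(k)}\,\overline{\chi(k)}\chi'(k)\Big|^2
=\frac1n\sum_\tau\Gamma(\tau)_{dd'}\,\overline{\chi(\tau)}\chi'(\tau).
\]
Hence $I+W$ is unitarily equivalent to $\bigoplus_\tau\Gamma(\tau)$. The matrix $\Gamma(0)$ has the eigenvalue $m$, which belongs to the constant vector, and otherwise the eigenvalue $0$. This proves \eqref{omega}. Also $\omega\ge0$, since $\Gamma(\tau)$ has unit diagonal.

All overlaps with the standard basis have modulus $n^{-1/2}$, so appending it preserves $\mu$. On vectors that are constant on each block, the enlarged matrix $W$ has the simple eigenvalue $m$ and the eigenvalue $-1$. It annihilates the vectors of mean zero supported on the new block, and it acts as before on vectors of mean zero on each old block. \qed
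\end{proof}

\section{Projection algorithms}\label{s:alg}

For $\lambda\in[0,1]$ the DRAP operator \cite{Tha18,TSV} is
\[
T_\lambda:=P_A\big((1+\lambda)P_B-\lambda\Id\big)-\lambda(P_B-\Id).
\]
Here $T_0$ is AP and $T_1$ is DR. Since $A$ is a subspace, $T_\lambda=\lambda T_1+(1-\lambda)T_0$. The linear part of the next statement is an instance of the two-subspace calculation in \cite{FalGis17}.

\begin{proposition}[rate of DRAP]\label{p:rate}
Let $\sigma_2=\cos\theta<1$ and $0\le\lambda<1$. Let $\varrho(\lambda)<1$ be the largest of $\lambda$ and the moduli of the roots of
\begin{equation}\label{char}
t^2-(1+\lambda)\sigma_2^2\,t+\lambda\sigma_2^2 .
\end{equation}
Then $\varrho(\lambda)$ is the spectral radius of the derivative $T_\lambda'(\hat y)$ on $(\jj\hat y)^\perp$, and $T_\lambda-\Id$ is metrically subregular at $\hat y$ for $0$. For every $\varrho\in(\varrho(\lambda),1)$, iterates started sufficiently near $\hat y$ converge to a unimodular multiple of $\hat y$ with error $O(\varrho^k)$. Moreover,
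\begin{equation}\label{best}
\min_\lambda\varrho(\lambda)=\varrho(\lambda_*)=1-\sin\theta,
\qquad\text{where }\ \lambda_*=\frac{1-\sin\theta}{1+\sin\theta}.
\end{equation}
\end{proposition}

\begin{proof}
Near $\hat y$ the map $P_B(y)=\sqrt r\,y/|y|$ (taken entrywise) is smooth, and its derivative at $\hat y$ is $P_V$. Thus
\[
T_\lambda'(\hat y)=P_AP_V+\lambda P_{A^\perp}P_{V^\perp}.
\]
Decompose $\C^N$ by the principal angles of $A$ and $V$. The derivative equals $1$ on $A\cap V=\R\jj\hat y$. It vanishes on $A\cap V^\perp$ and on $A^\perp\cap V$. It equals $\lambda$ on $A^\perp\cap V^\perp$, which is nonzero by Remark \ref{r:trans}. On a principal plane with angle $\varphi\ge\theta$ it has trace $(1+\lambda)\cos^2\varphi$ and determinant $\lambda\cos^2\varphi$. The spectral radius on this plane increases with $\cos\varphi$, which proves the first assertion.

The map $T_\lambda$ commutes with unimodular scalars and fixes the circle $\mathcal O$ of unimodular multiples of $\hat y$. As $T_\lambda'(\hat y)-\Id$ is invertible on $(\jj\hat y)^\perp$, the quantities $\|T_\lambda y-y\|$ and $\dist(y,\mathcal O)$ are comparable near $\mathcal O$. This gives metric subregularity. Rotating each iterate into $\hat y+(\jj\hat y)^\perp$ defines a smooth map whose derivative at $\hat y$ has spectral radius $\varrho(\lambda)$. Hence the distances of the iterates to $\mathcal O$ are $O(\varrho^k)$. So are the step lengths, and convergence follows.

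Write $s=\sin\theta$. For $\lambda\ge\lambda_*$ the roots of \eqref{char} have modulus $\sigma_2\sqrt\lambda\ge1-s$, with equality at $\lambda_*$. For $\lambda<\lambda_*$ the value of \eqref{char} at $1-s$ is $s(1-s)(\lambda(1+s)-1+s)<0$, so a root exceeds $1-s$. Since $\lambda_*\le1-s$, we obtain \eqref{best}. \qed
\end{proof}

\section{Analysis of the spectral gap}\label{s:analysis}

In this section $m\ge2$ arbitrary incoherent bases are given, and $q:=m-1$. Since $\sigma_2$ is invariant under scaling of the signal, we take the signal to be a standard complex Gaussian vector $x$. Put
\[
y_a=u_a^*x,\qquad Y_a=y_a/|y_a|,\qquad v_a=Y_au_a,\qquad v_a'=\jj v_a .
\]
Then $\E\,y_a\bar y_b=\rho_{ab}$. We fix $\delta>0$. The constants $C,c>0$ depend only on $m,K_0,\delta$, and $n$ is large in terms of these. Let $L_0=\lceil(\log n)^{1/4}\rceil$, and let $L_1$ be the largest even integer not exceeding $\sqrt{\log n}$. We shall use repeatedly that
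\begin{equation}\label{scales}
(\log n)^{C}=e^{o(L_0)},\qquad(\log n)^{CL_0}=e^{o(L_1)},\qquad(\log n)^{CL_1}=n^{o(1)}.
\end{equation}

\subsection{A sum of reflections}

Define
\[
J_dh:=\sum_{a\in I_d}Y_a^2\,\overline{u_a^*h}\;u_a,\qquad
H:=\sum_{d=1}^mJ_d=\sum_a(v_a\otimes v_a-v_a'\otimes v_a').
\]
Each $J_d$ is a conjugate-linear orthogonal reflection that fixes $x$. So $Hx=mx$, and the spectrum of $H$ on $(\C x)^\perp$ is symmetric about zero. Let $\Lambda$ be the norm of $H$ on $(\C x)^\perp$. For a unit vector $h$,
\begin{equation}\label{masses}
\sum_a\ip{v_a}{h}^2=\frac{m+\ip h{Hh}}2,\qquad
\sum_a\ip{v_a'}{h}^2=\frac{m-\ip h{Hh}}2 .
\end{equation}
The second sum equals $m\|\Im(Y^*Mh)\|^2$. Therefore
\begin{equation}\label{gapLambda}
1-\sigma_2^2=\frac{m-\Lambda}{2m}.
\end{equation}

A word $w=(w_1,\dots,w_L)$ in $\{1,\dots,m\}$ is \emph{reduced} if neighbouring entries differ. Write $|w|=L$ and $J_w=J_{w_1}\cdots J_{w_L}$. Because $J_d^2=\Id$, the sum of $J_w$ over the reduced words of length $L$ equals $Q_L(H)$, where
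\[
Q_0=1,\quad Q_1=t,\quad Q_2=t^2-m,\quad Q_{L+1}=tQ_L-qQ_{L-1}\quad(L\ge2).
\]
Put $\zeta(t)=\sqrt q$ for $|t|\le2\sqrt q$. Otherwise let $\zeta(t)$ be the larger root of $\zeta+q/\zeta=|t|$. On $[2\sqrt q,\infty)$ this function has slope at least $1$.

The recursion gives $\sum_LQ_L(t)z^L=(1-z^2)/(1-tz+qz^2)$. If $t=\alpha+\beta$ with $\alpha\beta=q$, it follows that
\[
Q_L(t)=\alpha^L+\beta^L+(q-1)\sum_{i=0}^{L-2}\alpha^i\beta^{L-2-i}\qquad(L\ge1).
\]
Consequently,
\begin{gather}
|Q_L(t)|\le2(L+1)\zeta(t)^L,\label{Qup}\\
Q_L(t)\ge\zeta(t)^L\qquad(L\text{ even},\ |t|\ge2\sqrt q),\label{Qlow}\\
\frac1{t-t'}=\frac1{\zeta(t)-\zeta(t)^{-1}}\sum_{L\ge0}\frac{Q_L(t')}{\zeta(t)^L}
\qquad\big(t>\max\{|t'|,2\sqrt q\}\big).\label{resolvent}
\end{gather}
Suppose that $\Pi$ is the projector on a span of eigenvectors of $H$ whose eigenvalues have modulus at least $E\ge2\sqrt q$. Then \eqref{Qup} and \eqref{Qlow} give, for even $L$ and every $h$,
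\begin{equation}\label{detect}
\zeta(E)^L\|\Pi h\|^2\le\ip h{Q_L(H)h}+2(L+1)q^{L/2}\|h\|^2 .
\end{equation}

\subsection{A result from Gaussian analysis}

An \emph{even letter} is one of the two functions $(y/|y|)^{\pm2}$ on $\C$. An \emph{odd letter} is a function $\gamma(|y|)(y/|y|)^k$ with $k$ an odd integer, where either $\gamma(t)=t$ (a \emph{regular} letter) or $\gamma(t)=t^{-1}\mathbf 1_{\{t\ge1/n\}}$ (a \emph{singular} letter).

\begin{definition}[chains]
A \emph{chain} of length $\ell\ge1$ is a random variable
\[
\mathcal C=\sum_{b_1\in I_{d_1},\dots,b_\ell\in I_{d_\ell}}\
\prod_{i=1}^{\ell}s_i(b_i)\,g_i(y_{b_i})\prod_{i=1}^{\ell-1}\rho^\sharp_{b_ib_{i+1}} .
\]
Here $(d_1,\dots,d_\ell)$ is reduced, the $g_i$ are letters, and for each $i$ the symbol $\rho^\sharp$ means either $\rho$ or $\bar\rho$. The weights $s_i$ are deterministic and satisfy $|s_i|\le\mu^{\epsilon_i}$, where $\epsilon_i=\mathbf 1_{\{i=1\}}+\mathbf 1_{\{i=\ell\}}$ is the number of \emph{ends} at position $i$.
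\end{definition}

The conjugate of a chain is again a chain. We compute moments of chains by a diagram expansion. Let $\He_{\alpha,\beta}$ be the complex Hermite polynomial, that is, the Wick product of $y^\alpha\bar y^\beta$. For a standard complex Gaussian $y$ put
\[
\hat g(\alpha,\beta)=\E\,g(y)\overline{\He_{\alpha,\beta}(y)} .
\]
Up to signs, the numbers $e^{-|y|^2/2}\He_{\alpha,\beta}(y)/\sqrt{\alpha!\beta!}$ are the matrix entries of the unitary displacement operator \cite{CahGla69}. They therefore have modulus at most one, and
\begin{equation}\label{hermbound}
|\hat g(\alpha,\beta)|\le\sqrt{\alpha!\beta!}\ \E\,|g(y)|e^{|y|^2/2}.
\end{equation}
If $b_1,\dots,b_k$ are distinct, $k\mu<1$, and $g_1,\dots,g_k$ are square integrable for the Gaussian measure, then
\begin{equation}\label{wick}
\E\prod_ig_i(y_{b_i})=\sum_{(e_{ii'})}\ \prod_i\hat g_i(\alpha_i,\beta_i)
\prod_{i\ne i'}\frac{\rho_{b_ib_{i'}}^{\,e_{ii'}}}{e_{ii'}!}.
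\end{equation}
The sum runs over the arrays of nonnegative integers $(e_{ii'})_{i\ne i'}$, with $\alpha_i=\sum_{i'}e_{ii'}$ and $\beta_i=\sum_{i'}e_{i'i}$. To justify \eqref{wick}, note that the covariance matrix of $(y_{b_i})$ has its spectrum in $(0,2)$. The joint density relative to the product measure is then square integrable. Now apply Parseval's identity in the Hermite basis and Wick's formula \cite[Theorem 3.12]{Jan97}. We call $e_{ii'}$ the number of \emph{covariance edges} from $i$ to $i'$.

For a chain with exactly two odd letters we define a number $\mathcal C^\circ$. It is zero unless the odd letters are the first and the last. In that case, replace $\prod_ig_i(y_{b_i})$ in the chain by those terms of \eqref{wick} that have exactly one covariance edge, in either direction, between $i$ and $i+1$ for each $i<\ell$, and no other edges. The resulting sum over all $b_1,\dots,b_\ell$ is $\mathcal C^\circ$.

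\begin{lemma}[moments of chains]\label{l:chain}
Let $\mathcal C$ be a chain of length $\ell\le\log n$.
\begin{enumerate}
\item[(i)] If all its letters are even, then $|\mathcal C|\le(\log n)^{C\ell}\mu$ with probability at least $1-n^{-20}$.
\item[(ii)] If it has exactly two odd letters, then $|\E\,\mathcal C-\mathcal C^\circ|\le(\log n)^{C\ell}\mu$. If both are regular, then also $\E|\mathcal C-\mathcal C^\circ|^2\le(\log n)^{C\ell}\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
We expand the expectation of a product of $p$ factors, each equal to $\mathcal C$ or $\overline{\mathcal C}$. For (i) the product is $|\mathcal C|^p$ with $p=2\lceil\log n\rceil$. For (ii) it is $\mathcal C$ or, in the regular case, $|\mathcal C|^2$. It has $K=p\ell$ positions. At most four of its letters are odd, and at most two are singular.

\emph{Diagrams.} Group the terms according to which summation indices coincide. This partitions the positions into $k$ classes, called vertices, each belonging to one basis. The function attached to a vertex is the product of its letters. It is square integrable, and for it the expectation in \eqref{hermbound} is at most $C\log n$. Apply \eqref{wick} to the vertices.

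A \emph{diagram} consists of the partition, the $K-p$ \emph{path edges} given by the factors $\rho^\sharp$, and a number $e$ of covariance edges. In a nonzero diagram every edge joins vertices in different bases. The multinomial theorem gives
\[
\frac{\prod_i\sqrt{\alpha_i!\beta_i!}}{\prod_{i\ne i'}e_{ii'}!}\le K^e .
\]
For each partition there are at most $K^{2e}$ arrays with $e$ edges. The sum over the indices of the moduli of the weights and edge factors is at most
\[
n^k\mu^{e+K+p}=(n\mu^2)^k\mu^{\iota},\qquad \iota:=e+K+p-2k .
\]
Note that $e\le\iota+K$ and that there are at most $K^K$ partitions. So the diagrams with a given value $\iota\ge 0$ contribute, in absolute value, at most
\begin{equation}\label{count}
(\log n)^{CK}(K^3\mu)^{\iota}.
\end{equation}

\emph{A lower bound for $\iota$.} Suppose that vertex $i$ contains $r_i$ positions, of which $o_i$ carry odd letters, and that it meets $e_i$ covariance edges. By rotation invariance, a single even letter has $\hat g(\alpha,\beta)=0$ unless $|\alpha-\beta|=2$, and a single odd letter has mean zero. So in a nonzero diagram
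\begin{equation}\label{vertex}
2r_i+e_i+o_i-4\ge0 .
\end{equation}
Equality holds in just three cases: a single even letter with two covariance edges, a single odd letter with one, and a pair of even letters with none. Summing \eqref{vertex} over the vertices gives $\iota\ge p-\frac12\sum_io_i$.

In case (i) we have $\iota\ge p$. Summing \eqref{count} yields $\E|\mathcal C|^p\le((\log n)^{C\ell}\mu)^p$. Markov's inequality proves (i), after an increase of $C$.

In case (ii) we have $\iota\ge0$, and the diagrams with $\iota\ge1$ contribute at most $(\log n)^{CK}\mu$. It remains to treat $\iota=0$, where equality holds in \eqref{vertex} at every vertex.

\emph{Cancellation.} Call an edge \emph{simple} if no other edge, of either kind, joins the same two vertices. Suppose that there is a simple edge. Fix all indices except the indices $b,b'$ of its endpoints. The remaining sum has the form $\sum_{b,b'}f(b)f'(b')\rho^\sharp_{bb'}$. The distinctness conditions can be absorbed in $f$ and $f'$, since $b$ and $b'$ belong to different bases. The matrix $(\rho_{bb'})$ is unitary, so the sum has modulus at most $n\|f\|_\infty\|f'\|_\infty$. This improves the bound used in \eqref{count} by the factor $(n\mu)^{-1}\le\mu$. Such diagrams are again absorbed in the error.

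Now suppose that $\iota=0$ and that no edge is simple. Covariance edges meet only vertices with a single position. Consider an odd letter. Its covariance edge must be parallel to one of its path edges. If it had a second path edge, that edge would lead to a different vertex and would be simple. So the odd letters are at the ends of their chains.

Start at one end. If the next letter is even, it forms a vertex by itself, with one further path edge and one further covariance edge. The previous vertex has no edges left, so these two must be parallel. Continuing along the chain, we find that all vertices are single positions and that the covariance edges double the path edges.

Dropping the condition that the indices be distinct changes the contribution of these diagrams by at most $(\log n)^{CK}/n$. Their contribution then becomes $\mathcal C^\circ$ for $p=1$ and $|\mathcal C^\circ|^2$ for $p=2$. Since $|\mathcal C^\circ|\le(\log n)^{C\ell}$, both claims of (ii) follow. \qed
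\end{proof}

We draw two consequences. First, let $w$ be a nonempty reduced word that does not begin with $d(b)$ or end with $d(a)$. Then $u_b^*J_wu_a$ is a chain of even letters. With probability at least $1-n^{-10}$ we therefore have
\begin{equation}\label{entries}
|u_b^*J_wu_a|\le(\log n)^{C|w|}\mu\qquad\text{for all such $a,b,w$ with }|w|\le L_1 .
\end{equation}
Let $\mathcal E$ be the event that \eqref{entries} holds, $\|x\|^2\ge n/2$, and $1/n\le|y_a|\le\log n$ for all $a$. Its complement has probability at most $C/n$.

The reflection $J_{d(a)}$ preserves $\C u_a$, so it can be removed from either end of a word. On $\mathcal E$, for unit vectors $h,h'\in\C u_a$, this gives
\begin{equation}\label{local}
\begin{aligned}
\ip h{Hh'}&=\ip h{J_{d(a)}h'}+O(n^{-1/3}),\\
\ip h{Q_L(H)h'}&=O(n^{-1/3})\qquad(2\le L\le L_1).
\end{aligned}
\end{equation}

The second consequence brings in the transfer matrix. For $s\in\R^N$ and either of the two functions $\gamma$, put
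\[
\xi(s,\gamma)=\sum_as_a\gamma(|y_a|)v_a,\qquad c_\gamma=\E\,|y|\gamma(|y|)\in(0,1].
\]
In the regular case $c_\gamma=1$.

\begin{lemma}[transfer formula]\label{l:transfer}
Let $\|s\|_\infty,\|s'\|_\infty\le\mu$ and $3\le L\le L_1$. Then
\[
\E\ip{\xi(s,\gamma)}{Q_L(H)\xi(s',\gamma')}
=c_\gamma c_{\gamma'}\,s^T(I+W)W^{L-1}(I+W)s'+O(n^{-1/3}).
\]
If $\gamma$ and $\gamma'$ are regular, the variance of the inner product is $O(n^{-1/3})$.
\end{lemma}

\begin{proof}
Consider first $\xi=\sum_{b\in I_d}s_bg(y_b)u_b$ and $\xi'=\sum_{b\in I_{d'}}s'_bg'(y_b)u_b$, with odd letters $g,g'$ and complex weights of modulus at most $\mu$. Let $w$ be a reduced word of length $\ell\ge1$ with $w_1\ne d$ and $w_\ell\ne d'$. Then
\[
\xi^*J_w\xi'=\sum\overline{s_{b_0}g(y_{b_0})}\ \rho_{b_0b_1}Y_{b_1}^2\
\bar\rho_{b_1b_2}\bar Y_{b_2}^2\ \rho_{b_2b_3}\cdots
\]
is a chain in which the conjugations alternate. Its last factor is $s'_{b_{\ell+1}}g'(y_{b_{\ell+1}})$, conjugated if $\ell$ is odd.

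The only Hermite coefficient of degree two of $(y/|y|)^2$ is at $(2,0)$, and it equals $\E|y|^2=1$. This forces the direction of every covariance edge in $\mathcal C^\circ$, and makes its factor the conjugate of the parallel path factor. The first letter contributes the conjugate of $\E\,g(y)\bar y$. In particular,
\begin{equation}\label{charge}
\mathcal C^\circ=0\qquad\text{if }g=\gamma(|y|)(y/|y|)^k\text{ with }k\ne1 .
\end{equation}
If $k=1$ for both letters and the weights are real, then
\[
\mathcal C^\circ=c_\gamma c_{\gamma'}\,s^TW_{dw_1}W_{w_1w_2}\cdots W_{w_\ell d'}\,s',
\]
where $W_{dd'}$ denotes a block of $W$.

In this last case $J_d\xi=\xi$ and $J_{d'}\xi'=\xi'$. So an initial $d$ or a final $d'$ may be deleted from a word of length $L\ge3$ without changing $\ip{\xi}{J_w\xi'}$. This amounts to using the blocks of $I+W$ as the first and last factors. The diagonal blocks of $W$ vanish. Summing over $d$, $d'$ and the reduced words gives the stated main term. The errors are bounded by Lemma \ref{l:chain}(ii) and \eqref{scales}. \qed
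\end{proof}

\subsection{The lower bound}

Put $\zeta_*=\max\{\omega,\sqrt q\}$ and $E_*=\zeta_*+q/\zeta_*$.

\begin{proposition}\label{p:lower}
With probability tending to one, $\Lambda\ge E_*-\delta$.
\end{proposition}

\begin{proof}
Fix $a$, and average the spectral measures of $H$ at $v_a$ and $v_a'$. By \eqref{local}, on $\mathcal E$ this probability measure on $[-m,m]$ integrates each fixed $Q_L$ with $L\ge1$ to $o(1)$. The Kesten--McKay law is characterized by the vanishing of all these integrals, and its support is $[-2\sqrt q,2\sqrt q]$ \cite{Kes59,McK81}. So our measure converges to that law. The plane $\C x$ carries only the mass $|y_a|^2/\|x\|^2=o(1)$. Hence $\Lambda\ge2\sqrt q-o(1)$ on $\mathcal E$, which settles the case $\omega\le\sqrt q$.

Let $\omega>\sqrt q$. Choose a real unit vector $s$ with $Ws=\omega s$ and $\sum_as_a=0$. The rows of $W$ have Euclidean norm at most $\mu\sqrt q$, so $\|s\|_\infty\le\mu$. Put $\xi=\sum_as_ay_au_a$ and $L=L_1$. We have $x^*\xi=\sum_as_a|y_a|^2$, and
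\[
\E\|\xi\|^2\le m,\qquad \E|x^*\xi|^2=s^T(I+W)s\le m .
\]
So $\|\xi\|^2\le L$ and $|x^*\xi|^2\le L$ with probability tending to one. By Lemma \ref{l:transfer}, also with probability tending to one,
\[
\ip\xi{Q_L(H)\xi}\ge(1+\omega)^2\omega^{L-1}-1\ge3\omega^L .
\]
Split $\xi$ along $\C x$ and its complement. By \eqref{Qup},
\[
\ip\xi{Q_L(H)\xi}\le2(L+1)\zeta(\Lambda)^L\|\xi\|^2+m^L\frac{|x^*\xi|^2}{\|x\|^2}.
\]
On the above events and $\mathcal E$, the last term is $o(1)$. Taking $L$th roots gives $\zeta(\Lambda)\ge\omega-o(1)$. Together with $\Lambda\ge2\sqrt q-o(1)$ this proves the claim. \qed
\end{proof}

\subsection{The upper bound}

We shall prove that $\Lambda<E_*+2\delta$ with probability tending to one. Since $\Lambda\le m$, we may assume that $E_*+2\delta\le m$. Put
\[
E_0=E_*+\delta,\qquad E_1=2\sqrt q+\delta/2 .
\]
Let $\Pi_1$ be the spectral projector of $H$ for $\{|t|>E_1\}$. Let $\Pi_0$ be the projector on the span of the eigenvectors in $(\C x)^\perp$ with eigenvalues $|t|>E_0$. Both are complex-linear, since $H^2$ is. For a real-linear operator $R$ write
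\[
\loc R:=\max\{\|R(zu_b)\|\mid 1\le b\le N,\ |z|=1\}.
\]
By \eqref{local} and \eqref{detect} with $L=L_1$,
\begin{equation}\label{Pi1}
\loc{\Pi_1}\le e^{-cL_1}\qquad\text{on }\mathcal E.
\end{equation}

Let $\partial_a$ denote the derivative at $\varphi=0$ along the unitary flow
\begin{equation}\label{flow}
x\longmapsto x+(e^{\jj\varphi}-1)y_au_a .
\end{equation}
Then $\partial_ay_b=\jj\rho_{ba}y_a$. Hence $\partial_av_b=\kappa_{ba}v_b'$ and $\partial_av_b'=-\kappa_{ba}v_b$, where
\[
\kappa_{ba}=\Re(\rho_{ba}y_a/y_b),\qquad\kappa_{aa}=1 .
\]
It follows that
\begin{equation}\label{dH}
\partial_aH=2S_a+2K_a,\qquad S_b:=v_b\otimes v_b'+v_b'\otimes v_b,\qquad
K_a:=\sum_{b\ne a}\kappa_{ba}S_b .
\end{equation}
In complex notation, $S_bh=\jj Y_b^2\,\overline{u_b^*h}\,u_b$. The operator $K_a$ describes the effect of the rotation on the other images. The next lemma shows that this effect is negligible above $E_0$.

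\begin{lemma}[effect on the other images]\label{l:cross}
For every reduced word $w$ with $0\le|w|\le L_0$,
\[
\E\,\mathbf 1_{\mathcal E}X_w^2\le e^{-cL_1},\qquad\text{where }\
X_w:=\Big(\sum_a\|\Pi_0K_aJ_wu_a\|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We have
\[
K_aJ_wu_a=\frac\jj2\sum_{d\ne d(a)}\ \sum_{b\in I_d}
\Big(y_a\frac{\rho_{ba}}{y_b}+\bar y_a\frac{\bar\rho_{ba}}{\bar y_b}\Big)
(u_b^*J_dJ_wu_a)\,u_b .
\]
Reduce the word $(d,w)$. A final entry $d(a)$ can be removed at the cost of a unimodular scalar. An initial entry $d$ can be removed by the identity $u_b^*J_dh=Y_b^2\,\overline{u_b^*h}$. So on $\mathcal E$ the vector $K_aJ_wu_a$ is a combination, with complex coefficients of modulus at most $\mu\log n$, of $2q$ vectors
\begin{equation}\label{xi}
\xi=\sum_{b\in I_d}\frac{\rho^\sharp_{ba}}\mu\,\gamma(|y_b|)Y_b^k\,
(u_b^*J_{w'}u_a)^\sharp\,u_b .
\end{equation}
Here $d\ne d(a)$, $\gamma$ is singular, $k\in\{-1,1,3\}$, and $\sharp$ indicates a possible conjugation. The reduced word $w'$ has length at most $L_0+1$, does not begin with $d$, and does not end with $d(a)$. When $k=1$, exactly one of the two conjugations is present. All these data are deterministic, so \eqref{xi} defines $\xi$ outside $\mathcal E$ as well. Since $N\mu^2\le m(\log n)^{K_0}$, it suffices to prove that
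\begin{equation}\label{goal}
\E\|\Pi_0\xi\|^2\le e^{-cL_1}.
\end{equation}

We have $\E\,\gamma(|y|)^2\le C\log n$, and $\|\xi\|\le n$ always. As \eqref{entries} fails with probability at most $n^{-10}$, we get $\E\|\xi\|^2\le(\log n)^{CL_0}$.

Take $L=L_1$. The vector $J_d\xi$ has the form \eqref{xi} with $2-k$ in place of $k$. Let $w''$ be a reduced word of length $L$, and absorb an initial or final entry $d$ of $w''$ into $\xi$. Then $\ip\xi{J_{w''}\xi}$ is the real part of a chain of length at most $2L_1$ with exactly two odd letters.

If $w'$ is nonempty, the odd letters are not at the ends, so $\mathcal C^\circ=0$. If $w'$ is empty and $k\ne1$, then $\mathcal C^\circ=0$ by \eqref{charge}. In these cases put $\xi^\circ=\xi$. Lemma \ref{l:chain}(ii) gives $\E\ip{\xi^\circ}{Q_L(H)\xi^\circ}=O(n^{-1/3})$.

In the remaining case $\xi=\xi(s,\gamma)$, where $s_b=|\rho_{ba}|^2/\mu$ on $I_d$ and $s_b=0$ elsewhere. Let $\bar s\le\mu$ be the mean of $s$ on $I_d$. Put
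\[
\xi^\circ=\xi-c_\gamma\bar s\,x,\qquad s^\circ=s-\bar s\,\mathbf 1_{I_d}.
\]
Since $x=\sum_{b\in I_d}|y_b|v_b$, Lemma \ref{l:transfer} applies to each of the four terms of the quadratic form below. The entries of $s^\circ$ sum to zero, so
\begin{align*}
\E\ip{\xi^\circ}{Q_L(H)\xi^\circ}
&=c_\gamma^2\,(s^\circ)^T(I+W)W^{L-1}(I+W)s^\circ+O(n^{-1/3})\\
&\le Cn\mu^2\zeta_*^L .
\end{align*}

In all cases $\Pi_0\xi^\circ=\Pi_0\xi$ and $\E\|\xi^\circ\|^2\le(\log n)^{CL_0}$. Now \eqref{detect} gives
\[
\E\|\Pi_0\xi\|^2\le(\log n)^{CL_0}\big(\zeta_*/\zeta(E_0)\big)^{L_1}.
\]
As $\zeta(E_0)\ge\zeta_*+\delta$, this proves \eqref{goal}. \qed
\end{proof}

\begin{proposition}\label{p:upper}
The probability that $\Lambda\ge E_*+2\delta$ is at most $e^{-cL_0}$.
\end{proposition}

\begin{proof}
\emph{Step 1: integration by parts.} Put $x_0=x/\|x\|$ and $H'=H-2m\,x_0\otimes x_0$. This moves the eigenvalue of $x_0$ from $m$ to $-m$. Let $\nu=\lceil\log_2n\rceil+3$, and define
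\[
f(t)=\big((t-E_0)_+/\delta\big)^\nu,\qquad Z=\tr f(H'),\qquad\Xi=\frac{f(H')}{1+Z}.
\]
If $\Lambda\ge E_*+2\delta$, then $Z\ge1$. So it is enough to show that $\E\,Z/(1+Z)\le e^{-cL_0}$. The function $f$ is convex and of class $C^2$, and $f'\le(2\nu/\delta)(f+2^{-\nu})$. Hence
\begin{equation}\label{fprime}
\tr f'(H')\le C\nu(1+Z).
\end{equation}

The flow \eqref{flow} preserves the law of $x$. For almost every $x$, no $y_b$ vanishes anywhere on its orbit. Then $\ip{v_a}{\Xi v_a'}$ is a periodic $C^1$ function of $\varphi$. Its derivative is bounded by an $n$-dependent multiple of $\sum_b|y_a|/|y_b|$, which is integrable. By Fubini's theorem,
\begin{equation}\label{ibp}
\E\,\mathcal D=0,\qquad\text{where }\ \mathcal D:=\sum_a\partial_a\ip{v_a}{\Xi v_a'} .
\end{equation}

\emph{Step 2: expansion of $\mathcal D$.} Choose a real orthonormal eigenbasis $(\psi_i)$ of $H$ containing $x_0$. Order it so that the corresponding eigenvalues $t_i$ of $H'$ decrease. Let $f_{ik}$ be the divided difference of $f$ at $t_i,t_k$, and put
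\[
R_i=\tfrac12f'(t_i)\,\psi_i\otimes\psi_i+\sum_{k>i}f_{ik}\,\psi_k\otimes\psi_k .
\]
By convexity $\|R_i\|\le f'(t_i)$. In particular $R_i=0$ unless $t_i>E_0$, and we restrict all sums over $i$ to these indices. For them, $H\psi_i=t_i\psi_i$ and $\Pi_0\psi_i=\Pi_1\psi_i=\psi_i$.

By the Daleckii--Krein formula \cite[Theorem V.3.3]{Bha97}, the derivative of $f(H')$ in a symmetric direction $S$ has entries $f_{ik}\ip{\psi_i}{S\psi_k}$. It therefore equals
\[
\sum_i\big((R_iS\psi_i)\otimes\psi_i+\psi_i\otimes(R_iS\psi_i)\big).
\]
Define
\[
\mathcal T(\psi,R):=\sum_a\Big(\ip\psi{v_a'}\ip{Rv_a}{(\partial_aH)\psi}
+\ip\psi{v_a}\ip{Rv_a'}{(\partial_aH)\psi}\Big).
\]
Differentiating the two vectors $v_a,v_a'$ in \eqref{ibp} and summing over $a$ gives $-\tr(H\Xi)$. Thus
\begin{equation}\label{Dexp}
\mathcal D=\frac1{1+Z}\sum_i\big(\mathcal T(\psi_i,R_i)-t_if(t_i)\big)
+\mathcal D_1+\mathcal D_2 ,
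\end{equation}
where $\mathcal D_1$ comes from differentiating $x_0\otimes x_0$ in $f(H')$, and $\mathcal D_2$ from differentiating $(1+Z)^{-1}$.

\emph{Step 3: bounds valid almost everywhere.} Put
\[
\Theta=1+\mu\max_a|y_a|\Big(\sum_b|y_b|^{-2}\Big)^{1/2}.
\]
Splitting the sum at $|y_b|=1/n$ and using the concavity of $t^{7/8}$ gives
\[
\E\Big(\sum_b|y_b|^{-2}\Big)^{7/8}\le(CN\log n)^{7/8}+CNn^{-1/4}.
\]
By H\"older's inequality and \eqref{incoh},
\begin{equation}\label{Theta}
\E\,\Theta^{3/2}\le(\log n)^C .
\end{equation}

We claim that, for a unit vector $\psi$ and a symmetric operator $R$,
\begin{equation}\label{Tbound}
|\mathcal T(\psi,R)|\le C\,\Theta\,\loc R .
\end{equation}
Indeed, \eqref{dH} gives
\[
|\mathcal T(\psi,R)|\le2\sum_{a,b}|\kappa_{ba}|\,|u_a^*\psi|\,|u_a^*RS_b\psi|,
\]
and $\|RS_b\psi\|\le\loc R|u_b^*\psi|$. The terms with $a=b$ sum to at most $2m\loc R$. For $a\ne b$ we have $|\kappa_{ba}|\le\mu|y_a|/|y_b|$. Applying the Cauchy--Schwarz inequality first in $a$ and then in $b$ proves \eqref{Tbound}.

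For $\mathcal D_1$, note that
\[
(\partial_aH'-\partial_aH)\psi_i=-2m\frac{|y_a|}{\|x\|}\ip{v_a'}{\psi_i}\,x_0 .
\]
The vector $x_0$ is an eigenvector of $R_i$, with $\ip{v_a}{x_0}=|y_a|/\|x\|$ and $\ip{v_a'}{x_0}=0$. By \eqref{fprime},
\begin{equation}\label{D1}
|\mathcal D_1|\le C\nu\max_a|y_a|^2/\|x\|^2 .
\end{equation}

For $\mathcal D_2$, put $\eta_a=\ip{v_a}{\Xi v_a'}$ and $\eta_b'=\ip{v_b}{f'(H')v_b'}/(1+Z)$. Since $f'(H')x_0=0$, we have $\mathcal D_2=-4\sum_{a,b}\eta_a\kappa_{ba}\eta_b'$. Here $\|\eta\|_1\le m$ and $\sum_b\kappa_{ba}^2\le\Theta^2$. Moreover $|u_b^*\psi_i|\le\loc{\Pi_1}$, so \eqref{fprime} gives $\|\eta'\|_2\le C\nu\loc{\Pi_1}$. Hence
\begin{equation}\label{D2}
|\mathcal D_2|\le C\nu\,\Theta\,\loc{\Pi_1}.
\end{equation}

These estimates show that $|\mathcal D|\le C\nu\Theta$. By \eqref{Theta} and H\"older's inequality,
\begin{equation}\label{bad}
\E\,\mathbf 1_{\mathcal E^c}|\mathcal D|\le(\log n)^Cn^{-1/3}.
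\end{equation}

\emph{Step 4: evaluation on $\mathcal E$.} Write $\zeta_i=\zeta(t_i)$, and truncate the series \eqref{resolvent} by setting
\[
G_i=\frac1{\zeta_i-\zeta_i^{-1}}\sum_{L=0}^{L_0}\zeta_i^{-L}Q_L(H).
\]
On the kernel of $\Pi_1$ the operator $R_i$ equals $f(t_i)(t_i-H)^{-1}$. Since $\zeta_i\ge\zeta(E_1)+\delta/2$, the bound \eqref{Qup} shows that $R_i-f(t_i)G_i$ has norm at most $f(t_i)e^{-cL_0}$ on that kernel. On the range of $\Pi_1$ its norm is at most $f'(t_i)+C^{L_0}f(t_i)$. By \eqref{Pi1},
\begin{equation}\label{approx}
\loc{R_i-f(t_i)G_i}\le\big(f(t_i)+f'(t_i)\big)e^{-cL_0}.
\end{equation}

Split $\mathcal T(\psi_i,G_i)$ according to the two terms of $\partial_aH$ in \eqref{dH}. By \eqref{local},
\[
\ip{v_a}{G_iv_a}=\frac1{\zeta_i-1},\qquad
\ip{v_a'}{G_iv_a'}=\frac1{\zeta_i+1},\qquad
\ip{v_a}{G_iv_a'}=0,
\]
each up to an error $O(n^{-1/3})$. By \eqref{masses}, the terms containing $S_a$ therefore sum to
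\[
\frac{m-t_i}{\zeta_i-1}+\frac{m+t_i}{\zeta_i+1}+O(n^{-1/3})
=\frac{2q}{\zeta_i}+O(n^{-1/3}).
\]
Here we used $m\pm t_i=(\zeta_i\pm1)(q/\zeta_i\pm1)$.

For the terms containing $K_a$, expand $G_i$ into words; the coefficients are bounded. The operator $K_a$ is symmetric and $\psi_i=\Pi_0\psi_i$. Each $\Pi_0K_aJ_w$ is linear or conjugate-linear over $\C$, so its values at $v_a$, $v_a'$ and $u_a$ have equal norms. By the Cauchy--Schwarz inequality in $a$, these terms total at most $C\sum_{|w|\le L_0}X_w$ in absolute value.

Finally, the main term has a definite sign:
\[
\frac{2q}{\zeta_i}-t_i=-\Big(\zeta_i-\frac q{\zeta_i}\Big)\le-\delta .
\]
Inserting these facts and \eqref{fprime}, \eqref{Tbound}--\eqref{D2}, \eqref{approx} into \eqref{Dexp}, we obtain
\[
\mathcal D\le-\delta\frac Z{1+Z}+C\nu\,\Theta\,e^{-cL_0}+C\sum_{|w|\le L_0}X_w
\qquad\text{on }\mathcal E .
\]
There are at most $m^{L_0+1}$ words in the sum. Take expectations and use \eqref{ibp}, \eqref{Theta}, \eqref{bad} and Lemma \ref{l:cross}. In view of \eqref{scales}, this gives $\E\,Z/(1+Z)\le e^{-cL_0}$. \qed
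\end{proof}

\subsection{The spectral gap}

\begin{theorem}[spectral gap for incoherent bases]\label{t:main}
Fix $m\ge2$, $K_0>0$ and $\varepsilon>0$. Let $M$ be built from $m$ orthonormal bases of $\C^n$ satisfying \eqref{incoh}. Let $\omega$ be the second largest eigenvalue of their transfer matrix, and put $\zeta_*=\max\{\omega,\sqrt{m-1}\}$. If $\hat x$ is uniformly distributed on the unit sphere of $\C^n$, then
\[
\mathbb P\left(\Big|1-\sigma_2^2-\frac{(\zeta_*-1)(m-1-\zeta_*)}{2m\zeta_*}\Big|>\varepsilon\right)
\longrightarrow0\qquad(n\to\infty),
\]
uniformly over the bases.
\end{theorem}

\begin{proof}
Propositions \ref{p:lower} and \ref{p:upper} show that $\Lambda-E_*\to0$ in probability, and their estimates depend only on $m,K_0,\delta$. The claim follows from \eqref{gapLambda} and the identity $m-E_*=(\zeta_*-1)(q-\zeta_*)/\zeta_*$. \qed
\end{proof}

\begin{remark}[the two regimes]
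When $\omega\le\sqrt{m-1}$, the gap is set by the edge of the Kesten--McKay law and is the same for all incoherent designs. When $\omega$ is larger, the test vector in Proposition \ref{p:lower} identifies the obstruction. Multiplied by $\jj$, it is a sum of phase modulations of the image fields, with profiles that $W$ carries from one image to the others with little loss.
\end{remark}

\section{Choice of the phase diversities}\label{s:choice}

In this section, limits of quantities that depend on the signal are limits in probability, for $\hat x$ uniformly distributed on the sphere. For an integer $k\ge2$ and $0\le\omega\le k-1$ put
\[
g_k(\omega):=\frac{(\zeta-1)(k-1-\zeta)}{2k\zeta},\qquad\zeta=\max\{\omega,\sqrt{k-1}\}.
\]
This function is nonincreasing. Its maximum is $\frac12-\frac{\sqrt{k-1}}k$, and it is attained exactly when $\omega\le\sqrt{k-1}$.

\begin{theorem}[gap and best rate for incoherent diversities]\label{t:div}
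Fix $m\ge2$. Let $\phi_1,\dots,\phi_m$ satisfy \eqref{incoh}, and let $\omega$ be given by \eqref{Gamma} and \eqref{omega}. Put $g=g_m(\omega)$ if no constraint is imposed, and $g=g_{m+1}(\omega)$ if the amplitude constraint is appended as a block. Then, as $n\to\infty$,
\[
1-\sigma_2^2=g+o(1).
\]
If $g$ stays bounded away from zero, then with probability tending to one DRAP converges locally linearly for every $\lambda\in[0,1)$, and
\[
\lambda_*=\frac{1-\sqrt g}{1+\sqrt g}+o(1),\qquad\varrho(\lambda_*)=1-\sqrt g+o(1),
\qquad\varrho(0)=1-g+o(1).
\]
\end{theorem}

\begin{proof}
Combine Theorem \ref{t:main}, Lemma \ref{l:W} and Proposition \ref{p:rate}. \qed
\end{proof}

For a pair of diversities we have $\omega\le1<\sqrt2$. So, for incoherent pairs and typical signals, the question of \cite[Section 4.2]{TSV} has the following quantitative answer.

\begin{corollary}[two images]\label{c:two}
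For every incoherent pair of diversities, $1-\sigma_2^2\to0$ without the amplitude constraint, and $1-\sigma_2^2\to\frac12-\frac{\sqrt2}3$ with it.
\end{corollary}

In the second case the local rate of AP tends to about $0.971$. The best rate of DRAP tends to about $0.831$, at $\lambda_*\approx0.711$. We turn next to defocus.

\begin{corollary}[defocus]\label{c:defocus}
Let $G=\Z_p^2$, let $z_1,\dots,z_m$ be fixed distinct real numbers, and let
\[
\phi_d(k)=\pi z_d\,(k_1^2+k_2^2)/p,\qquad k\in\{0,\dots,p-1\}^2 .
\]
These diversities are incoherent for large $p$, so Theorem \ref{t:div} applies. Moreover:
\begin{enumerate}
\item[(i)] If $|z_d-z_{d'}|\le1$ for all $d,d'$, then $\omega+1$ tends to the norm of the matrix $\big(\sinc(z_d-z_{d'})\big)_{d,d'}$ as $p\to\infty$.
\item[(ii)] If the $z_d$ are integers and every $pz_d$ is even, then $\omega+1$ is the largest number of the $z_d$ that are congruent to one another modulo some prime divisor of $p$.
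\end{enumerate}
\end{corollary}

\begin{proof}
Let $\Delta=z_d-z_{d'}\ne0$. An overlap between the two bases is $p^{-2}$ times a product of two sums of the form $\sum_{k<p}e^{2\pi\jj(\Delta k^2/(2p)+\alpha k)}$. Van der Corput's estimate \cite[Theorem 2.2]{GraKol91} bounds an exponential sum of length $p$, whose phase has constant second derivative $\beta$, by $C(p|\beta|^{1/2}+|\beta|^{-1/2})$. Here $\beta=\Delta/p$, so each sum is $O(\sqrt p)$ and $\mu=O(n^{-1/2})$.

(i) The entry $\Gamma(\tau)_{dd'}$ factors as $\Upsilon(\tau_1)\Upsilon(\tau_2)$, where $\Upsilon$ is the one-dimensional version of \eqref{Gamma}. Represent a nonzero shift by an integer $\ell$ with $|\ell|\le p/2$. Then $p\Upsilon(\ell)$ is the sum of two geometric sums with unimodular terms. They have $p-|\ell|$ and $|\ell|$ terms, and frequencies of modulus $|\Delta\ell|/p$ and $|\Delta|(1-|\ell|/p)$. Both frequencies are at distance at least $|\Delta\ell|/p$ from $\Z$. Hence $|\Upsilon(\ell)|\le1/|\Delta\ell|$, and $\Gamma(\tau)$ is close to the identity for large shifts, uniformly in $p$.

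For fixed $\ell$, a Riemann sum gives $\Upsilon(\ell)\to e^{\jj\pi\Delta\ell}\sinc(\Delta\ell)$. For $|\Delta|\le1$ and $\ell\ne0$ we have $|\sinc(\Delta\ell)|\le\sinc\Delta$. So for $\tau\ne0$ the moduli of the entries of the limit of $\Gamma(\tau)$ are at most the entries of the stated matrix. For $\tau=(1,0)$ the limit is that matrix, up to conjugation by a diagonal unitary. This proves (i).

(ii) The formula for $e^{\jj\phi_d}$ is now $p$-periodic. Therefore $\Gamma(\tau)_{dd'}$ equals $e^{\jj\pi\Delta|\tau|^2/p}$ if $\Delta\tau=0$ in $G$, and it vanishes otherwise. So $\Gamma(\tau)$ is block diagonal, with blocks given by the residue classes of the $z_d$ modulo the order of $\tau$. Each block has rank one and norm equal to its size. The largest block occurs for a shift of prime order. \qed
\end{proof}

\begin{remark}[how much defocus is useful]
For three planes $z=(-h,0,h)$ with fixed $0<h\le1/2$, part (i) gives
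\[
\omega\to\tfrac12\Big(\sinc2h+\sqrt{\sinc^22h+8\sinc^2h}\,\Big).
\]
The limiting gap behaves like $\pi^2h^2/18$ for small $h$. It increases until $\omega=\sqrt2$, which occurs at $h\approx0.33$, and it is constant from there to $h=1/2$.

For five planes $z=(-2,-1,0,1,2)$, with $p$ a power of two, part (ii) gives $\omega=2=\sqrt{m-1}$. The gap then tends to $1/10$, the largest limit possible for five incoherent diversities. The rate of AP tends to $0.9$. The best rate of DRAP tends to about $0.684$, at $\lambda_*\approx0.519$.
\end{remark}

\begin{remark}[random masks]
Let all the phases $\phi_d(k)$ be independent and uniform, and independent of the signal. For $d\ne d'$, the overlaps and the entries $\Gamma(\tau)_{dd'}$ with $\tau\ne0$ have mean zero. Each changes by at most $4/n$ when one phase is changed. By the bounded differences inequality, both $\mu$ and $\omega$ are $O(\sqrt{\log n/n})$ with probability tending to one. The gap thus tends to $\frac12-\frac{\sqrt{m-1}}m$. By Corollary \ref{c:defocus}(ii), the defocus values $z_d=2d$ attain the same limit for every $m$, along grids of prime side $p$.
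\end{remark}

\begin{remark}[scope]
Incoherence cannot simply be dropped. Two equal diversities together with the amplitude constraint give $H=2J_1+J_2$ for two mutually unbiased bases. Theorem \ref{t:main} with $m=2$ then implies that the gap tends to zero, whereas $g_3(\omega)>0$. We do not know whether coherent diversities can exceed the value $\frac12-\frac{\sqrt{m-1}}m$ at a typical signal. The case of random signals of constant amplitude also remains open, since both \eqref{wick} and the invariance under \eqref{flow} use the Gaussian law.
\end{remark}

\end{document}
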